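# Near-Optimal Set-Membership Filter for Discrete-Time Nonlinear Systems with Block-Structured Nonlinearities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recursive ellipsoidal filter is constructed for discrete-time nonlinear systems whose additive noises lie in nondegenerate ellipsoids. It requires known bounds, in units of the noise, on the curvature of the system and on the radius of the state uncertainty. At every time step, its correction and prediction ellipsoids contain the true state. Up to any prescribed tolerance, their traces are at most those of the best possible ellipsoids for initial and noise bounds enlarged by the factor $1+\varepsilon$. The comparison uses the entire measurement history, so conservatism does not accumulate.

Suppose further that the nonlinearity consists of blocks of bounded input dimension placed between two norm-bounded matrices. For fixed radius and curvature bounds, one step then takes time $(N/\varepsilon)^{O(\varepsilon^{-5/2})}$ times a polynomial in the bit length, where $N$ is the dimension of the model. Under the Exponential Time Hypothesis, the exponent $5/2$ is optimal for time-varying systems of this kind.

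## I. Introduction

When noises are described only by bounds, the information in a measurement record is the set of states that could have produced it. Set-membership filters enclose this *feasible set* in a simpler one, classically an ellipsoid [2], [3]. Such a filter can be judged by whether its enclosure is valid, how far it is from the best enclosure, and what it costs.

Semi-definite programs (SDPs) for the enclosure were given in [4]. Nonlinear systems are usually treated by linearizing and bounding the remainder [5]–[7]. Bhattacharjee and Subbarao [1] use a state dependent coefficient (SDC) parameterization instead. Their Theorems 1 and 2 give SDPs whose solutions are correction and prediction ellipsoids, provided that remainder bounds obtained by sampling are valid. These conditions are sufficient only, and they concern a single step. The resulting trace can exceed the best possible one by an arbitrary factor (Section V).

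Tighter enclosures are obtained from subpavings [8], hybrid zonotopes [9], or a capped number of boxes [10]. The last method is proved to be sound and to have polynomial cost, while its tightness is assessed numerically. The closest accuracy guarantee known to us is that of Liu [11]. He constructs a finite abstraction lying between a nonlinear system and the same system with slightly larger disturbances. We adopt this notion of accuracy. His construction grids the state space, so its size is exponential in the dimension.

This note obtains such a guarantee for filtering without gridding the state space. The contributions are as follows.

1. Given radius and curvature bounds, the correction and prediction ellipsoids are valid and, for all time, nearly optimal among *all* ellipsoids, relative to slightly enlarged noise bounds (Theorems 1 and 2). This strengthens the conclusion of [1, Theorems 1 and 2], using a different filter.
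2. For fixed block size, radius, curvature and accuracy, the cost per step is polynomial in the dimension and independent of the elapsed time (Theorem 2). We know of no earlier nonlinear filter that has this property together with the first.
3. The degree of this polynomial is $O(\varepsilon^{-5/2})$. Under the Exponential Time Hypothesis (ETH), the exponent $5/2$ cannot be lowered for the time-varying class considered (Theorem 3).

Several ingredients are borrowed. Finite windows of symbols come from the $l$-complete approximations of Moor and Raisch [12], and windows are used for linear set-membership filters in [13]. Cellwise affine models are known as hybridization [14]. Covering a Euclidean ball by few cubes is classical [15]. The feasibility test combines [16] with an enumeration of faces as in [17]. The main new step is to record one extra scalar per time step, which allows windows of length $O(\varepsilon^{-1/2})$ to be glued into a single trajectory. The gluing is in the spirit of IMS localization [18].

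Section II formulates the problem, and Section III constructs the filter. Section IV gives its further properties and the lower bound. Section V contains an example, and Section VI concludes.

*Notation.* The symbol $\|\cdot\|$ is the Euclidean or spectral norm, and $\mathcal B(c,D)$ is a closed ball. For $P>0$, let $\mathcal E(c,P)=\{x:(x-c)^TP^{-1}(x-c)\le1\}$. For a weight $W>0$ and a nonempty bounded set $X$, put
$$\operatorname{opt}_W(X)=\inf\{\operatorname{trace}(WP):X\subseteq\mathcal E(c,P)\text{ for some }c\}.$$

## II. Preliminaries and Problem Formulation

The system is
$$x_{k+1}=f_k(x_k)+w_k,\qquad y_k=h_k(x_k)+v_k,\qquad k\ge0,\tag{1}$$
with $x_k\in\mathbb R^n$ and $y_k\in\mathbb R^p$. Known inputs are absorbed into $f_k$.

**Assumption 1.** $\|x_0-\hat x_0\|\le1$, $\|w_k\|\le1$ and $\|v_k\|\le1$, where $\hat x_0$ is known.

This is a normalization of the usual ellipsoidal bounds. Given positive definite shape matrices $P_0=E_0E_0^T$, $Q_{k-1}=E_kE_k^T$ and $R_k=V_kV_k^T$, replace $x_k$ by $E_k^{-1}x_k$ and $y_k$ by $V_k^{-1}y_k$. The trace in the original coordinates becomes $\operatorname{trace}(WP)$ with $W=E_k^TE_k$.

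Set $x_{-1}=0$ and $f_{-1}\equiv\hat x_0$. For $\varepsilon\ge0$ and $j\in\{k-1,k\}$, let $X^\varepsilon_{k|j}$ be the set of endpoints $x_k$ of sequences satisfying
$$\begin{aligned}\|x_t-f_{t-1}(x_{t-1})\|&\le1+\varepsilon&&(0\le t\le k),\\ \|y_t-h_t(x_t)\|&\le1+\varepsilon&&(0\le t\le j).\end{aligned}\tag{2}$$
Thus $X^0_{k|k-1}$ and $X^0_{k|k}$ are the exact predicted and corrected feasible sets. Both contain the true state.

**Assumption 2.** An integer $D\ge1$ is known, and at the start of step $k$ a point $c_k$ is available with $X^0_{k|k-1}\subseteq\mathcal B(c_k,D)$.

A known compact set containing all trajectories suffices, as does any observer with a guaranteed error bound. Proposition 1 gives conditions under which the filter generates $c_k$ itself.

**Assumption 3.** The map $g_k=(f_k,h_k)$ has a known representation
$$g_k(x)=A_kx+b_k+B_k\varphi_k(C_kx),\qquad \|B_k\|\le1,\quad\|C_k\|\le1,$$
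where $\varphi_k(\zeta)=(\varphi_{k,1}(\zeta_1),\dots,\varphi_{k,m}(\zeta_m))$ and $\zeta_i\in\mathbb R^s$. For a known $M$, the Jacobian of each (possibly vector-valued) $\varphi_{k,i}$ is $M$-Lipschitz on the ball of radius $D$ about the $i$th block of $C_kc_k$.

**Remark 1.** The matrices may be dense, and $A_k$ is unrestricted. For example, suppose that the nonlinear part of each component of $g_k$ involves at most $s$ coordinates and has Hessian norm at most $M'$. If each coordinate occurs in at most $d$ such parts, Assumption 3 holds with $M=dM'$, whatever the dimension.

The choice $m=1$, $s=n$ imposes no structure. It covers the $C^2$ systems with compactly confined trajectories considered in [1], for suitable $D$ and $M$, provided $Q_k^{-1}$ and $R_k^{-1}$ are bounded. The last condition is automatic on a finite horizon. No observability assumption is used.

### A. Filtering Objectives

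Fix $\varepsilon\in(0,1/2]$, a tolerance $\tau>0$, and a weight $W>0$, which may depend on $k$. At the prediction step ($j=k-1$) and the correction step ($j=k$), we require
$$X^0_{k|j}\subseteq\mathcal E(\hat x_{k|j},P_{k|j}),\qquad \operatorname{trace}(WP_{k|j})\le\operatorname{opt}_W(X^\varepsilon_{k|j})+\tau.\tag{3}$$

For statements about cost, the data are rational, and a routine returns $\varphi_k$ and its Jacobian at rational points to a requested accuracy. Let $\ell$ bound the bit length of each item of data, including $\tau$, $W$ and the returned values. Let $N$ be the largest of $n$, $p$ and the input and output dimensions of $\varphi_k$.

### B. Affine Models with Certified Remainders

Define
$$\eta=\frac\varepsilon5,\qquad J=1+\Big\lceil\frac{2\sqrt s\,MD^2}{\eta}\Big\rceil,\qquad\delta=\frac DJ,\qquad T=\Big\lceil\frac{5D}{\sqrt\eta}\Big\rceil.$$
Let $\mathcal A=\{a\in\delta\mathbb Z^{ms}:\|a\|\le D\}$. For $a\in\mathcal A$, define the convex *cell*
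$$\Gamma_k(a)=\{x\in\mathcal B(c_k,D):\|C_k(x-c_k)-a\|_\infty\le\delta\}.$$

**Lemma 1.** Under Assumption 3, the following hold.

(i) The cells cover $\mathcal B(c_k,D)$, and $|\mathcal A|\le(2ms+1)^{J^2}$.

(ii) At any point of a cell, at most $4J^2$ of its $2ms$ linear inequalities are tight.

(iii) Rational affine maps $F_k^a,H_k^a$ can be computed such that $\|f_k-F^a_k\|\le\eta$ and $\|h_k-H_k^a\|\le\eta$ on $\Gamma_k(a)$.

*Proof.* For $x\in\mathcal B(c_k,D)$, round each coordinate of $C_k(x-c_k)$ toward zero to a multiple of $\delta$. This gives $a\in\mathcal A$ with $x\in\Gamma_k(a)$. For any $a\in\mathcal A$, the integer vector $a/\delta$ satisfies $\|a/\delta\|_1\le\|a/\delta\|^2\le J^2$. It is therefore a sum of $J^2$ vectors, each zero or a signed coordinate vector. This proves (i) and gives an enumeration of $\mathcal A$.

For $x\in\Gamma_k(a)$, put $d=C_k(x-c_k)-a$. Then $\|d\|\le2D=2J\delta$, which proves (ii).

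Each block satisfies $\|d_i\|\le\sqrt s\,\delta$. Hence the first-order expansion of $\varphi_k$ at $C_kc_k+a$ has error at most
$$\frac M2\Big(\sum_i\|d_i\|^4\Big)^{1/2}\le\frac M2\sqrt s\,\delta\,\|d\|\le\frac{\sqrt s\,MD^2}{J}\le\frac\eta2.$$
Evaluating the value and the Jacobian to accuracy $\eta/(2+4D)$ adds at most $\eta/2$. Since $\|B_k\|\le1$, (iii) follows. ∎

For each $k$ and $a$, these maps are chosen once and then kept fixed.

### C. Two Algorithmic Results

**Fact 1** ([16, Theorem 1.2], applied to a sum of squares). Consider the common real zero set of $q$ rational polynomials of degree at most two in $d$ variables. A finite subset meeting each of its connected components can be computed in time $(2d)^{O(q)}$ times a polynomial in the bit length.

The points are given by real univariate representations. Signs of rational affine functions at these points can be determined exactly within a bound of the same form [19, Ch. 10].

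**Fact 2** ([20, Section 4.3]). Let a convex body be given by a membership oracle, a ball contained in it, and a ball containing it. A rational linear function can be minimized over the body to any additive accuracy. The time and the number of oracle calls are polynomial in the dimension and in the bit length of these data.

The point returned in [20] may lie slightly outside the body. A correspondingly small step toward the center of the inner ball makes it feasible.

## III. Main Results

A *label* is a pair $(a,e)$ with $a\in\mathcal A$ and $e\in\eta\mathbb Z\cap[-2D,2D]$. The *window* at time $k$ is
$$I_k=\{\max(-1,k-2T),\dots,k\}.$$
A *word* $\alpha$ on $I_k$ assigns a label $(a_t,e_t)$ to each nonnegative $t\in I_k$.

Given a word and a string $(x_t)_{t\in I_k}$, write $r_t=x_t-F_{t-1}^{a_{t-1}}(x_{t-1})$, with the conventions $x_{-1}=0$ and $F_{-1}\equiv\hat x_0$. Let $Z_{k|j}(\alpha)$ be the set of strings satisfying
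$$\begin{aligned}
&x_t\in\Gamma_t(a_t)&&(t\in I_k,\ t\ge0),&&\text{(4a)}\\
&\|y_t-H_t^{a_t}(x_t)\|\le1+\eta&&(t\in I_k,\ 0\le t\le j),&&\text{(4b)}\\
&\|r_t\|\le1+\eta&&(t-1,t\in I_k),&&\text{(4c)}\\
&|r_t^T(x_t-c_t)-e_t|\le\eta&&(t-1,t\in I_k).&&\text{(4d)}
\end{aligned}$$

The filter maintains a list $\mathcal L_k$ of words on $I_k$. A word $\alpha$ belongs to $\mathcal L_k$ if $Z_{k|k-1}(\alpha)\ne\emptyset$ and, when $k\ge1$, it agrees on $I_k\cap I_{k-1}$ with some word of $\mathcal L_{k-1}$. Define
$$S_{k|j}=\{x_k:(x_t)\in Z_{k|j}(\alpha)\text{ for some }\alpha\in\mathcal L_k\}.$$

Consecutive windows must share their labels, but their strings may be far apart. The next lemma allows us to pass gradually from one string to another.

**Lemma 2.** Let $\theta_l=\sin^2(\pi l/(2T))$. Suppose that $\|r\|,\|r'\|\le1+\eta$, that $\|\xi\|,\|\xi'\|\le D$, and that $|r'^T\xi'-r^T\xi|\le2\eta$. Then, for $l=0,\dots,T-1$,
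$$\|(1-\theta_l)r+\theta_lr'+(\theta_{l+1}-\theta_l)(\xi'-\xi)\|\le1+4\eta.$$

*Proof.* Put $\omega=\pi/(2T)$, $\theta=\theta_l$, $\bar r=(1-\theta)r+\theta r'$ and $\rho=\|r'-r\|$. Also put
$$\Delta=\theta_{l+1}-\theta_l=\sin\omega\,\sin((2l+1)\omega)\in[0,\omega].$$
We have
$$\|\bar r\|^2=(1-\theta)\|r\|^2+\theta\|r'\|^2-\theta(1-\theta)\rho^2,$$
$$\bar r^T(\xi'-\xi)=r'^T\xi'-r^T\xi-(r'-r)^T\big((1-\theta)\xi'+\theta\xi\big)\le2\eta+D\rho.$$
Since $\Delta\le1$, it follows that
$$\|\bar r+\Delta(\xi'-\xi)\|^2\le(1+\eta)^2+4\eta+4D^2\omega^2+\big[2\Delta D\rho-\theta(1-\theta)\rho^2\big].\tag{5}$$

We claim that the bracket is at most $16D^2\omega^2$. For $l=0$, this follows from $\Delta\le\omega^2$, $\rho\le4$ and $D\ge1$. For $1\le l\le T-1$, we have $\sin(2l\omega)\ge\sin\omega$, and hence
$$\Delta\le2\omega\sin(2l\omega)=4\omega\sqrt{\theta(1-\theta)}.$$
Maximizing the bracket over $\rho$ gives $D^2\Delta^2/(\theta(1-\theta))\le16D^2\omega^2$.

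Finally, $20D^2\omega^2=5\pi^2D^2/T^2\le2\eta$. The right side of (5) is therefore at most $(1+\eta)^2+6\eta\le(1+4\eta)^2$. ∎

Our first theorem shows that the finite list retains the information of the whole past, up to the enlargement of the bounds.

**Theorem 1.** Under Assumptions 1–3, for every $k\ge0$ and $j\in\{k-1,k\}$,
$$X^0_{k|j}\subseteq S_{k|j}\subseteq X^\varepsilon_{k|j}.$$
Moreover, every point of $S_{k|j}$ is the endpoint of a sequence satisfying (2) with $x_t\in\mathcal B(c_t,D)$ for $0\le t\le k$.

*Proof.* Let $x_0,\dots,x_k$ satisfy (2) with $\varepsilon=0$. Each $x_t$ lies in $X^0_{t|t-1}$, and hence in some cell $\Gamma_t(a_t)$. Lemma 1(iii) gives (4b) and (4c). Since $|r_t^T(x_t-c_t)|\le2D$, rounding toward zero gives an $e_t$ satisfying (4d). By induction on $i\le k$, the restriction of these labels to $I_i$ belongs to $\mathcal L_i$. Thus $x_k\in S_{k|j}$.

Conversely, take $\alpha^k\in\mathcal L_k$ and $z^k\in Z_{k|j}(\alpha^k)$. Going backward, choose $\alpha^i\in\mathcal L_i$ agreeing with $\alpha^{i+1}$, and choose $z^i\in Z_{i|i-1}(\alpha^i)$, for $i=k-1,\dots,0$. The windows containing a given time have consecutive indices. All these words are therefore restrictions of one label sequence $(a_t,e_t)_{0\le t\le k}$.

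We now define a single sequence, discarding times below $-1$. On $[k-T,k]$, put $x_t=z^k_t$. For each $i\in\{k,k-T,k-2T,\dots\}$ with $i\ge T$, put
$$x_t=(1-\theta_l)z_t^{i-T}+\theta_lz_t^i,\qquad t=i-2T+l,\quad0\le l\le T.\tag{6}$$
Both strings are defined on this segment. Since $\theta_0=0$ and $\theta_T=1$, the definitions agree at the ends of adjacent segments. Every pair $(t-1,t)$ with $0\le t\le k$ lies in one segment.

By convexity, $x_t$ satisfies (4a) for $0\le t\le k$ and (4b) for $0\le t\le j$. The string $z^{i-T}$ need not satisfy (4b) at its last time $i-T$, but its weight there is zero.

On the final segment, $\|r_t\|\le1+\eta$. On a segment (6), let $r$ and $r'$ be the residuals of $z^{i-T}$ and $z^i$ at time $t=i-2T+l+1$. Both are formed with the same affine map, so
$$x_t-F_{t-1}^{a_{t-1}}(x_{t-1})=(1-\theta_l)r+\theta_lr'+(\theta_{l+1}-\theta_l)(z_t^i-z_t^{i-T}).$$
Both strings also satisfy (4d) with the same $e_t$. Lemma 2, with $\xi=z_t^{i-T}-c_t$ and $\xi'=z_t^i-c_t$, bounds the norm of this residual by $1+4\eta$.

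By Lemma 1(iii), the true process residuals have norm at most $1+5\eta=1+\varepsilon$, and the true measurement residuals have norm at most $1+2\eta$. Hence (2) holds, and $x_k=z^k_k$. ∎

The ellipsoids are obtained from the semi-infinite SDP
$$\min_{c,P}\ \operatorname{trace}(WP)\quad\text{subject to}\quad\begin{bmatrix}P&x-c\\(x-c)^T&1\end{bmatrix}\ge0\quad\text{for all }x\in S_{k|j}.\tag{7}$$
The sets $Z_{k|j}(\alpha)$ need not be convex. They can nevertheless be tested efficiently, because they have few quadratic constraints and few simultaneously tight linear ones. The following lemma uses a standard argument (cf. [17] and [19, Ch. 13]).

**Lemma 3.** Let $Z\subseteq\mathbb R^d$ be defined by $q\ge1$ quadratic and $\mu$ linear non-strict inequalities with rational coefficients. Suppose that at most $\mu_0$ of the linear ones are tight at any point of $Z$. Then one can find a point of $Z$, or decide that $Z$ is empty, in time $(\mu+1)^{\mu_0}(d+q)^{O(q)}$ times a polynomial in the input length.

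*Proof.* Replace each quadratic inequality $\pi_i(x)\le0$ by $\pi_i(x)+u_i^2=0$. For each set $\mathcal I$ of at most $\mu_0$ linear constraints, let $V_{\mathcal I}$ be the solution set of these equations with the constraints in $\mathcal I$ imposed as equalities. Eliminate the linear equalities, apply Fact 1, and test each sample point against all the linear inequalities. A point that passes gives a point of $Z$.

Suppose $Z\ne\emptyset$. Choose $x\in Z$ whose set $\mathcal I$ of tight linear constraints is maximal under inclusion. Let $V$ be a connected component of $V_{\mathcal I}$ containing a lift of $x$. The points of $V$ satisfying all the linear inequalities form a nonempty closed subset of $V$. By maximality, the inequalities outside $\mathcal I$ are strict at each of these points, so the subset is also open. It thus equals $V$, and the sample point in $V$ passes. ∎

**Algorithm 1.** For $k=0,1,2,\dots$:

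1. Obtain $c_k$, and form the cells and affine maps of Lemma 1.
2. Compute $\mathcal L_k$ by enumerating the words and applying Lemma 3.
3. (Prediction) Solve (7) for $j=k-1$ to accuracy $\tau$, with $P>0$.
4. (Correction) Read $y_k$ and do the same for $j=k$.
5. Retain only $\mathcal L_k$ and the data of the current window.

**Theorem 2.** Under Assumptions 1–3, the prediction and correction ellipsoids of Algorithm 1 satisfy (3) for every $k\ge0$. The algorithm can be implemented deterministically with time and memory per step at most
$$(ND/\varepsilon)^{O(\Lambda)}\,\ell^{O(1)},\qquad\Lambda=\frac{D}{\sqrt\varepsilon}\Big(1+\frac{sM^2D^4}{\varepsilon^2}\Big),\tag{8}$$
where the implied constants are absolute. For fixed $s$, $M$ and $D$, this is $(N/\varepsilon)^{O(\varepsilon^{-5/2})}\ell^{O(1)}$.

*Proof.* For $P>0$, the constraint in (7) says that $S_{k|j}\subseteq\mathcal E(c,P)$. Theorem 1 therefore gives (3). It remains to bound the cost.

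Note that $TJ^2=O(\Lambda)$ and $T=O(D/\sqrt\varepsilon)$. The number of words is at most
$$\big[(2ms+1)^{J^2}(4D/\eta+1)\big]^{2T+1}.$$
For each word, (4) has at most $n(2T+1)$ variables, $5(2T+1)$ quadratic inequalities and $2ms(2T+1)$ linear inequalities. By Lemma 1(ii), at most $4J^2(2T+1)$ of the linear ones are tight at a feasible string. By Lemma 3, Steps 1 and 2 obey (8).

Let $\mathcal K$ be the feasible set of (7), which is closed and convex. A pair $(c,P)$ lies outside $\mathcal K$ exactly when $(u^T(x-c))^2>u^TPu$ for some $x\in S_{k|j}$ and $u\in\mathbb R^n$. After scaling $u$, this means that, for some $\alpha\in\mathcal L_k$, system (4) is solvable together with
$$\sigma=u^T(x_k-c),\qquad\sigma^2-u^TPu\ge1.$$
This adds $n+1$ variables and three quadratic inequalities. Lemma 3 thus gives an exact membership test for $\mathcal K$.

The set $S_{k|j}$ is nonempty and lies in $\mathcal B(c_k,D)$. Hence $\mathcal K$ contains every pair with
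$$\|c-c_k\|\le1,\qquad\|P-((D+1)^2+1)I\|\le1.$$
It also contains $(c_k,D^2I)$. Any feasible pair of no greater cost than this one satisfies
$$\operatorname{trace}P\le D^2\operatorname{trace}(W)\operatorname{trace}(W^{-1}),\qquad\|c-c_k\|\le D+\sqrt{\operatorname{trace}P}.$$
We may therefore intersect $\mathcal K$ with a ball whose radius has polynomial bit length, keeping both the minimum and a known inner ball. Fact 2 gives a feasible pair within $\tau/2$ of the minimum, at a total cost of the form (8). Adding $\tau I/(2\operatorname{trace}W)$ to $P$ makes it positive definite and increases the cost function by $\tau/2$. ∎

## IV. Theoretical Properties of the Filter

### A. Comparison with Other Filters

Any deterministic filter that is valid for the enlarged bounds must enclose $X^\varepsilon_{k|j}$, since every point of this set is a possible true state. By (3), Algorithm 1 matches all such ellipsoidal filters up to $\tau$, on every admissible record and at every time. This holds whatever their memory and running time.

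If the actual noise leaves a margin and the curvature is moderate, the comparison can be made with the original bounds.

**Corollary 1.** Under Assumptions 1–3, suppose that the actual initial error and noises have norm at most $1-\beta$, where $0<\beta\le1$ and $4MD^2\le\beta$. Then, for all $k$ and $j\in\{k-1,k\}$,
$$\operatorname{opt}_W(X^0_{k|j})\le\operatorname{trace}(WP_{k|j})\le(1+2\varepsilon/\beta)^2\operatorname{opt}_W(X^0_{k|j})+\tau.$$
The filter need not know $\beta$.

*Proof.* The first inequality follows from containment. Let $(x^*_t)$ be the true trajectory, and let $(x_t)$ be the sequence that Theorem 1 attaches to a point of $S_{k|j}$. Put $\lambda=2\varepsilon/(2\varepsilon+\beta)$ and $z_t=(1-\lambda)x_t+\lambda x^*_t$. The Jacobian of $g_t$ is $M$-Lipschitz on $\mathcal B(c_t,D)$, so
$$\|g_t(z_t)-(1-\lambda)g_t(x_t)-\lambda g_t(x_t^*)\|\le\tfrac M2\lambda(1-\lambda)(2D)^2\le\lambda\beta/2.$$
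Every residual of $(z_t)$ therefore has norm at most $(1-\lambda)(1+\varepsilon)+\lambda(1-\beta/2)=1$. Thus $z_k\in X^0_{k|j}$, and
$$S_{k|j}\subseteq x_k^*+(1+2\varepsilon/\beta)(X^0_{k|j}-x^*_k).$$
The second inequality now follows from (7). ∎

### B. Nondivergence Without Given Centers

**Proposition 1.** Let Assumption 1 hold, and let Assumption 3 hold with globally $M$-Lipschitz Jacobians. Suppose that $\operatorname{diam}X^\varepsilon_{k|k-1}\le D-1$ for all $k$. Then the filter can generate centers satisfying Assumption 2 within the cost (8). Moreover, $\operatorname{trace}(WP_{k|j})\le D^2\operatorname{trace}W+\tau$ for all $k$.

*Proof.* Take $c_0=\hat x_0$. Theorem 1 at time $k$ uses only $c_0,\dots,c_k$. Given valid centers up to that time, use Lemma 3 to find a string in some $Z_{k|k}(\alpha)$ with $\alpha\in\mathcal L_k$. Its endpoint satisfies $f_k(x_k)\in X^\varepsilon_{k+1|k}$. By coordinatewise bisection, find a rational $c_{k+1}$ within $1/2$ of $F_k^{a_k}(x_k)$. Then $\|c_{k+1}-f_k(x_k)\|\le1$, so $X^0_{k+1|k}\subseteq\mathcal B(c_{k+1},D)$. The trace bound follows from $S_{k|j}\subseteq\mathcal B(c_k,D)$. ∎

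**Remark 2.** Suppose that there are gains with $\|L_k\|\le\bar l$ for which $f_k-L_kh_k$ is $\rho$-Lipschitz, with $\rho<1$. The distance $d_t$ between two solutions of (2) then satisfies $d_0\le3$ and $d_{t+1}\le\rho d_t+3(1+\bar l)$. Any integer $D\ge1+3(1+\bar l)/(1-\rho)$ is therefore admissible, independently of the dimension.

### C. Optimality of the Exponent

ETH asserts that 3-SAT has no deterministic algorithm that is subexponential in the number of variables. We use the following standard consequence of sparsification [21], Dinur's quasi-linear PCP theorem [22], and occurrence reduction [23].

**Fact 3.** Under ETH, there are an integer $d_0$ and a rational $\gamma_0\in(0,1)$ with the following property. Consider 3-CNF formulas with $\nu$ clauses in which each variable occurs in at most $d_0$ clauses. For no $\gamma>0$ can satisfiable formulas be distinguished, in time $2^{O(\nu^{1-\gamma})}$, from formulas in which every assignment violates at least $\gamma_0\nu$ clauses.

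The lower bound applies even to a much weaker objective than (3).

**Theorem 3.** Assume ETH. There is an absolute constant $M_0$ such that the following holds for every $\gamma\in(0,1)$. Consider time-varying systems satisfying Assumptions 1–3 with $s=4$, $D=5$ and $M=M_0$. No deterministic filter, given such a system and $\varepsilon\le1/10$, can always return a correction ellipsoid containing $X^0_{k|k}$ with
$$\operatorname{trace}P_{k|k}\le\frac{\operatorname{opt}_I(X^\varepsilon_{k|k})}{10\varepsilon}+1\tag{9}$$
in time $(N\ell/\varepsilon)^{O(\varepsilon^{-5/2+\gamma})}$ per step.

*Proof.* The state will store a truth assignment. The measurements will force almost all the process noise into one coordinate, which preserves the assignment for about $\varepsilon^{-1/2}$ rounds. Each round tests about $\varepsilon^{-2}$ clauses.

*Construction.* By adding clauses on fresh variables and halving $\gamma_0$, we may assume that $\nu=b^{10}$ for an integer $b$. Split the clauses into $L=b^2$ groups of $K=b^8$ clauses, and set
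$$\kappa=\frac{\gamma_0}{8000\,d_0},\qquad\varepsilon=\frac{\kappa}{\sqrt K}=\frac\kappa{L^2}.$$
Fix a rational piecewise polynomial $C^2$ function $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1/8]$ and $1$ on $[1/4,\infty)$. On $\mathbb R^4$, put $\psi(\zeta)=1-\prod_{l=1}^4(1-\chi(\zeta_l))$.

The state is $x=(u,\sigma,z,q)$. The vector $u$ has one coordinate for each of the at most $3\nu$ variables. The components $\sigma$ and $q$ are scalars, and $z=(z_1,\dots,z_K)\in\mathbb R^{4K}$. Let $\mathbf e$ be the unit vector of the coordinate $q$, and let $\iota=K^{-1/2}(1,\dots,1)\in\mathbb R^K$.

The linear map $G_j(u,\sigma)\in\mathbb R^{4K}$ has one block
$$(\pm bu_{l_1},\ \pm bu_{l_2},\ \pm bu_{l_3},\ \sigma/\sqrt K)$$
for each clause of group $j$. The indices and signs are those of the literals of the clause. Note that $b\sqrt K=\sqrt\nu$.

Let $\hat x_0=0$. Round $j=1,\dots,L$ is given by
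$$\begin{aligned}
f_{2j-2}(x)&=(u,\sigma,0,0),&h_{2j-1}(x)&=G_j(u,\sigma),&y_{2j-1}&=0,\\
f_{2j-1}(x)&=(u,\sigma,G_j(u,\sigma),q),&h_{2j}(x)&=q\iota+K^{-1}\big(\psi(\sqrt Kz_i)\big)_{i\le K},&y_{2j}&=(3+K^{-1/2})\iota.
\end{aligned}$$
The last step is $f_{2L}(x)=2\chi(-\sigma)\mathbf e$, $h_{2L+1}(x)=q$, $y_{2L+1}=2$. All other maps and measurements are zero, and outputs are padded with zeros to a common dimension.

The nonlinear blocks are $z_i\mapsto K^{-1}\psi(\sqrt Kz_i)$ and $\sigma\mapsto2\chi(-\sigma)$. Their second derivatives are bounded by an absolute constant $M_0$. They read disjoint coordinates and write disjoint coordinates, so Assumption 3 holds.

*Saturation of the noise.* Consider a sequence satisfying (2) through the measurement $y_{2j}$, with residuals $w_t,v_t$. Let $w_t^q$ be the $q$-component of $w_t$, and let $\bar\psi_j\le1$ be the average of the $K$ values of $\psi$ at time $2j$. Taking the inner product of that measurement with $\iota$ gives
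$$w^q_{2j-2}+w^q_{2j-1}+\iota^Tv_{2j}=3+K^{-1/2}(1-\bar\psi_j).$$
Each term on the left is at most $1+\varepsilon$, and hence at least $1-2\varepsilon$. Therefore, for $t=2j-2$ and $t=2j-1$,
$$1-\bar\psi_j\le3\varepsilon\sqrt K,\qquad\|w_t-w_t^q\mathbf e\|^2\le(1+\varepsilon)^2-(1-2\varepsilon)^2\le6\varepsilon.\tag{10}$$

The same calculation with $0$ in place of $\varepsilon$ shows that exactly feasible sequences have $w_t=\mathbf e$ in every completed round. Thus, for $k\le2L$, points of $X^0_{k|k-1}$ satisfy $\|(u,\sigma)\|\le3$ and $|q|\le2$. They also satisfy $\|z\|\le2$, because the odd measurements force $\|G_j(u,\sigma)\|\le1$. At later times $\|x\|\le3$. Assumption 2 holds with $c_k=0$ and $D=5$.

*Feasible trajectories.* Start at $u=0$, $\sigma=1/4$, $z=0$, $q=0$, and take $w_t=\mathbf e$. Every value of $\psi$ is then $1$. We have $\|v_{2j-1}\|\le1/2$ and $v_{2j}=\iota$, and the last measurement residual is $1$. The record is therefore admissible for every formula.

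If the formula is satisfiable, start instead with $\sigma=-1/4$ and $u_l=\pm1/(4\sqrt\nu)$, with signs given by a satisfying assignment. The initial norm is at most $1/2$, and all the rounds are feasible as before. Now $f_{2L}(x_{2L})=2\mathbf e$, and every last noise of norm at most $1$ is consistent with $y_{2L+1}$. The final exact set contains a unit ball, so the returned trace is at least $n$.

*Unsatisfiable formulas.* Suppose that every assignment violates at least $\gamma_0\nu$ clauses. Take any solution of (2) through $y_{2L+1}$. Let $d$ be the sum, over $t<2L$, of the entrywise absolute values of the $(u,\sigma)$-components of $w_t$. By (10), $\|d\|^2\le(2L)^2\cdot6\varepsilon=24\kappa$. Discard three kinds of clauses:

- Clauses containing a variable with $d_l\ge1/(16\sqrt\nu)$. There are at most $6144\,d_0\kappa\nu$ of these.
- Clauses of group $j$ whose $z$-block in $w_{2j-1}$ has norm at least $1/(16\sqrt K)$. By (10) and $\varepsilon\le\kappa$, there are at most $1536\,\kappa\nu$ in total.
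- Clauses whose value of $\psi$ is zero. By (10), there are at most $3\kappa\nu$.

Fewer than $\gamma_0\nu$ clauses are discarded. Declare variable $l$ true exactly when $u_l>0$ at time $0$. Some remaining clause, say in group $j$, is violated. Its first three arguments in $\psi$ are less than $1/16+1/16$, so its fourth argument exceeds $1/8$. Hence $\sigma_{2j-1}>1/16$, and
$$\sigma_{2L}>1/16-\sqrt{24\kappa}>0.$$

It follows that $x_{2L+1}=w_{2L}$, and the last measurement forces $w^q_{2L}\ge1-\varepsilon$. Thus
$$\|x_{2L+1}-\mathbf e\|^2\le(1+\varepsilon)^2-2(1-\varepsilon)+1\le5\varepsilon.$$
The final enlarged set has $\operatorname{opt}_I\le5\varepsilon n$. By (9), the returned trace is at most $n/2+1<n$.

*Running time.* The final trace distinguishes the two cases. The quantities $N$, $\ell$, $1/\varepsilon$, the number of steps, and the cost of evaluating the model are polynomially bounded. Also, $\varepsilon^{-5/2}=\kappa^{-5/2}\nu$. The total time would be $2^{O(\nu^{1-2\gamma/5}\log\nu)}$, contradicting Fact 3. ∎

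**Remark 3.** Exponential dependence on $s$ is also unavoidable for deterministic filters that access $\varphi_k$ only through evaluations. Take $s=n$, $h_k=0$, $\hat x_0=c_k=0$, $D=2$ and $f_0=0$. By a volume argument, the unit ball contains $2^n$ disjoint open balls of radius $1/5$. With fewer than $2^n$ evaluations, one of them is never examined. On that ball, $f_0$ could be a smooth bump whose central value is any unit vector, with $M$ an absolute constant. A valid ellipsoid at time $1$ must then contain $\mathcal B(0,2)$ and have trace at least $4n$. However, (3) with $W=I$ and $\tau=1$ requires a trace of at most $9n/4+1$.

## V. Example

We show that the SDPs of [1] admit no bound like (3), even with an extra constant factor. Let $f:\mathbb R\to\mathbb R$ be bounded and $C^2$, with $f(0)=0$ and $f=1$ on $[1/2,\infty)$. Let $h(x)=x$. In the original coordinates, take
$$\hat x_0=1,\qquad P_0=Q_k=1/16,\qquad R_k=R\ge1,\qquad y_k\equiv1.$$
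This system satisfies Assumptions 1–4 of [1].

For $\varepsilon\le1/2$, induction gives $X^\varepsilon_{k|j}\subseteq[5/8,11/8]$. Algorithm 1 therefore returns $P_{k|j}\le9/64+\tau$ in the original coordinates, for all $k$ and $R$.

The estimates of the SDC filter remain equal to $1$. Its coefficient $A(x)=f(x)/x$ has $A(1)=1$ and $A'(1)=-1$. The prediction SDP treats the corresponding two error terms as independent uncertainties, although they cancel. Whatever remainder bounds are used, the two SDPs of [1] consequently imply
$$\sqrt{P_{k+1|k}}\ge2\sqrt{P_{k|k}}+\tfrac14,$$
$$\sqrt{P_{k|k}}\ge|1-L_k|\sqrt{P_{k|k-1}}+|L_k|\sqrt R\ge\min\big(\sqrt{P_{k|k-1}},\sqrt R\big),$$
where $L_k$ is the gain of that filter. By induction, $P_{k|k}\ge\min(4^k/16,R)$. The ratio between the two filters is thus unbounded as $k$ and $R$ grow.

## VI. Conclusion

Given radius and curvature bounds, correction and prediction ellipsoids have been constructed that are valid and nearly optimal for all time, relative to slightly enlarged noise bounds. For fixed block size, radius and curvature, the cost per step is polynomial in the dimension, with degree $O(\varepsilon^{-5/2})$. Under ETH, the exponent $5/2$ is optimal for time-varying systems.

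The degree in (8) is large, and no practical speed advantage over [1] or [10] is claimed. Singular process-noise ellipsoids and the optimal exponent for time-invariant systems are not treated here.

## References

[1] D. Bhattacharjee and K. Subbarao, "Set-membership filter for discrete-time nonlinear systems using state dependent coefficient parameterization," *IEEE Trans. Autom. Control*, doi:10.1109/TAC.2021.3082504; arXiv:2001.06562.

[2] F. C. Schweppe, "Recursive state estimation: Unknown but bounded errors and system inputs," *IEEE Trans. Autom. Control*, vol. 13, 1968.

[3] D. P. Bertsekas and I. B. Rhodes, "Recursive state estimation for a set-membership description of uncertainty," *IEEE Trans. Autom. Control*, vol. 16, 1971.

[4] L. El Ghaoui and G. Calafiore, "Robust filtering for discrete-time systems with bounded noise and parametric uncertainty," *IEEE Trans. Autom. Control*, vol. 46, 2001.

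[5] J. S. Shamma and K.-Y. Tu, "Approximate set-valued observers for nonlinear systems," *IEEE Trans. Autom. Control*, vol. 42, 1997.

[6] E. Scholte and M. E. Campbell, "A nonlinear set-membership filter for on-line applications," *Int. J. Robust Nonlinear Control*, vol. 13, 2003.

[7] G. Calafiore, "Reliable localization using set-valued nonlinear filters," *IEEE Trans. Syst., Man, Cybern. A*, vol. 35, 2005.

[8] M. Kieffer, L. Jaulin, and É. Walter, "Guaranteed recursive non-linear state bounding using interval analysis," *Int. J. Adapt. Control Signal Process.*, vol. 16, 2002.

[9] J. A. Siefert et al., "Set-valued state estimation for nonlinear systems using hybrid zonotopes," arXiv:2304.07924.

[10] N. Holzinger and M. Althoff, "Divide and discard: Fast tightening of guaranteed state bounds for nonlinear systems," arXiv:2604.11336.

[11] J. Liu, "Robust abstractions for control synthesis: Robustness equals realizability for linear-time properties," arXiv:1803.01387.

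[12] T. Moor and J. Raisch, "Supervisory control of hybrid systems within a behavioural framework," *Syst. Control Lett.*, vol. 38, 1999.

[13] Y. Cong, X. Wang, and X. Zhou, "Stability of linear set-membership filters with respect to initial conditions: An observation-information perspective," arXiv:2203.13966.

[14] E. Asarin, T. Dang, and A. Girard, "Hybridization methods for the analysis of nonlinear systems," *Acta Inform.*, vol. 43, 2007.

[15] C. Schütt, "Entropy numbers of diagonal operators between symmetric Banach spaces," *J. Approx. Theory*, vol. 40, 1984.

[16] D. Grigoriev and D. V. Pasechnik, "Polynomial-time computing over quadratic maps I: Sampling in real algebraic sets," *Comput. Complexity*, vol. 14, 2005; arXiv:cs/0403008.

[17] D. Bienstock and A. Michalka, "Polynomial solvability of variants of the trust-region subproblem," in *Proc. ACM–SIAM SODA*, 2014.

[18] H. L. Cycon, R. G. Froese, W. Kirsch, and B. Simon, *Schrödinger Operators*. Springer, 1987.

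[19] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.

[20] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[21] R. Impagliazzo, R. Paturi, and F. Zane, "Which problems have strongly exponential complexity?" *J. Comput. Syst. Sci.*, vol. 63, 2001.

[22] I. Dinur, "The PCP theorem by gap amplification," *J. ACM*, vol. 54, 2007.

[23] C. H. Papadimitriou and M. Yannakakis, "Optimization, approximation, and complexity classes," *J. Comput. Syst. Sci.*, vol. 43, 1991.
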